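\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Trev}{\mathit{Trev}}

\title{A Counting Proof of Approximate Recovery for\\
Comparison-Based Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The triplet revenue scores a hierarchy on $n$ objects using only statements of
the form: \emph{$i$ is closer to $j$ than to $k$.} Mandal, Perrot and
Ghoshdastidar proved that maximising it over $O(n^2\log n/\epsilon^2)$ random
triplets from a latent hierarchy gives a tree with at least a $(1-\epsilon)$
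fraction of the latent hierarchy's revenue. Their proof passes through pairwise
similarities and Dasgupta's cost.

In this paper, we give a short proof that works directly from the definition of
the revenue. Every set of four objects contributes at least two units to the
revenue of the latent hierarchy, and there are fewer than $n^{2n}$ trees. One
elementary tail bound then finishes the argument. The proof applies to noisy
triplets as well, and it lowers the sample size to $O(n\log n/\epsilon^2)$.
A separate refinement removes the logarithm.
\end{abstract}

\section{Introduction}

When similarities between objects are hard to measure, one can often still ask
which of two objects is closer to a third. The answers are called
\emph{triplet comparisons}, and comparison-based hierarchical clustering aims to
organise the objects into a tree using these answers alone. A basic question is
how many passively collected triplets are needed when they all come from a
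latent tree on $n$ objects. Exact recovery takes $\Omega(n^3)$ of them
\citep{EK18}. To quantify approximate recovery, \citet{MPG23} introduced the
\emph{triplet revenue}. Their main theorem (Theorem~3 in that paper) states that
the tree maximising the revenue on $O(n^2\log n/\epsilon^2)$ random triplets is
a $(1-\epsilon)$-approximation on the full set of triplets.

\paragraph{Motivation and contributions.}
The original proof avoids a union bound over the exponentially many trees by
estimating a similarity for each pair of objects. Our starting point is that the
union bound is affordable: the logarithm of the number of trees is only
$O(n\log n)$, far below the sample size. It then remains to show that the latent
tree has revenue of order $n^4$, which Section~\ref{sec:count} does by counting
sets of four objects. Section~\ref{sec:recovery} deduces the theorem for its
whole range of parameters, with a sampling threshold that is smaller by a factor
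of $2n$. In particular, $\Omega(n^2\log n)$ triplets are not necessary, which
answers the first open question of \citet{MPG23}.

The complete proof is in Appendices~\ref{app:count} and~\ref{app:main}, and it
relies on none of the cited papers. Section~\ref{sec:linear} is a supplement
showing that, for fixed $\epsilon$, the right sample size is linear in $n$.

\section{Related Work}

We first describe the existing proof, and then the sources of the ideas used
here.

To our knowledge, the only earlier proof of the theorem is that of
\citet{MPG23}. It begins by rewriting the revenue as the negative of the cost of
\citet{Das16} for the additive similarity AddS3 of \citet{PEG20}. The latent
revenue is then bounded from below using a closed form for AddS3, Dasgupta's
formula for the cost of a clique, and an induction on a quartic sum over the
nodes of the tree. Bernstein's inequality is applied to each similarity, and the
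errors are transferred back to the revenue. The size of the sample is handled by
another sum over nodes and a Chernoff bound. Our proof needs no similarities, no
cost function and no induction, and a single tail bound serves for both the
revenue and the sample size. Dropping the pairwise estimates is also what
removes the quadratic sample size.

A union bound over a finite class is a standard tool in learning theory
\citep{BEHW87,SSBD14}. For trees, \citet{ACLM26} note that counting gives an
$O(n\log n)$ bound on the Natarajan dimension. Linear bounds on that dimension,
and hence on the sample size for predicting unseen comparisons, are due to
\citet{AYV23} for triplets and to \citet{ACLM26} for quartets. These results
concern the fraction of wrong predictions. They do not directly cover the
revenue maximiser, because the revenue of a triplet also depends on the sizes of
subtrees.

\citet{WW20} turn Dasgupta's sum over pairs into a sum over triples by counting
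the leaves of each subtree one at a time. Section~\ref{sec:count} uses the same
device to pass from triples to sets of four objects. The supplement in
Section~\ref{sec:linear} uses the decomposition of a tree into levels from
\citet{CC17}. Cuts were used to control the cost of all trees at once by
\citet{AKLP22} and \citet{ACL22}.

\section{Preliminaries}

We follow the setting of \citet{MPG23}. A hierarchy, or tree, is a rooted binary
tree $H$ with leaves $[n]=\{1,\dots,n\}$, where $n\ge3$. Each node is identified
with the set of leaves below it, so the nodes containing a given object are
nested. We write $i\vee j$ for the smallest node containing $i$ and $j$, and
$|H(i\vee j)|$ for its size. Logarithms are natural.

\subsection{Triplet Revenue}

A \emph{triplet} $(i,j,k)$ is an ordered list of three distinct objects, whereas
a \emph{triple} is an unordered set of three objects. The revenue of a tree $H$
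on a set of triplets $\T$ is
\begin{equation}\label{eq:trev}
\Trev(H,\T)=\sum_{(i,j,k)\in\T}\Big(|H(i\vee k)|-|H(i\vee j)|\Big).
\end{equation}
Each term has absolute value at most $n$.

\subsection{Passive Triplets from a Latent Hierarchy}

Fix a latent tree $H_0$. The smallest node of $H_0$ containing a given triple
sends two of its objects, say $i$ and $j$, to one child and the third, $k$, to
the other. Equivalently, $k\notin i\vee j$, and in this case
$i\vee j\subsetneq i\vee k=j\vee k$. The triple gives rise to the two triplets
$(i,j,k)$ and $(j,i,k)$, and $\T_0$ denotes the set of all triplets obtained in
this way. Throughout, we write
\[
N=\binom n3 \qquad\text{and}\qquad R=\Trev(H_0,\T_0),
\]
so that $|\T_0|=2N$. Each triple is sampled independently with probability
$p\in(0,1]$, which may depend on $n$. The observed set $\T\subseteq\T_0$
consists of both triplets of every sampled triple.

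\section{Triplet Revenue of the Latent Hierarchy}
\label{sec:count}

The following bound says that, whatever the shape of $H_0$, an average triple
earns more than $n/2$.

\begin{proposition}\label{prop:count}
For every tree $H_0$ on $[n]$,
\[
R\;\ge\;2\binom n3+2\binom n4\;=\;\frac{(n+1)N}{2}.
\]
\end{proposition}

\begin{proof}[Proof idea (details in Appendix~\ref{app:count})]
The term of $(i,j,k)$ in $R$ counts the objects $l$ that lie in $i\vee k$ but
not in $i\vee j$. Every set of three or four objects can be arranged into such a
tuple $(i,j,k,l)$ in at least two ways.
\end{proof}

\section{Recovering a Latent Hierarchy from Passive Triplets}
\label{sec:recovery}

We can now state the approximation guarantee.

\begin{theorem}\label{thm:main}
Let $n\ge12$, $\alpha>0$ and $0<\epsilon<1$, and suppose that
\[
p\;\ge\;\frac{2^{11}(\alpha+2)\log n}{n^2\epsilon^2}.
\]
With probability at least $1-n^{-\alpha n}$, the sample $\T$ and every
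maximiser $\widehat H$ of $\Trev(\cdot,\T)$ satisfy
\begin{equation}\label{eq:main}
0.1\,pn^3\le|\T|\le0.5\,pn^3
\qquad\text{and}\qquad
\Trev(\widehat H,\T_0)\ge(1-\epsilon)\,\Trev(H_0,\T_0).
\end{equation}
\end{theorem}

\begin{proof}[Proof idea (details in Appendix~\ref{app:main})]
By Proposition~\ref{prop:count}, a tree that violates the revenue bound trails
$H_0$ on the sample by at least $\epsilon pnN/2$ in expectation. Each triple
changes this gap by at most $4n$, so the tree catches up with probability at
most $\exp(-\epsilon^2pN/256)$. This is small enough to be summed over all
trees.
\end{proof}

Theorem~3 of \citet{MPG23} asserts \eqref{eq:main} with probability at least
$1-2n^{-\alpha}$ when $\alpha>0$, $0<\epsilon<1/2$, $n>8/\epsilon$ and
$p>2^{12}(\alpha+2)\log n/(n\epsilon^2)$. These conditions force $n>16$ and
imply our condition on $p$, so Theorem~\ref{thm:main} contains that result,
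including its constants. For fixed $\alpha$ and $p$ at our threshold, the sample
has $\Theta(n\log n/\epsilon^2)$ triplets.

The proof also tolerates errors in the comparisons. Let $\T'$ be obtained from
$\T$ by replacing each triplet $(i,j,k)$ with $(i,k,j)$, independently with
probability $\delta$.

\begin{corollary}\label{cor:noise}
For $0\le\delta<1/2$, Theorem~\ref{thm:main} holds with $\T'$ in place of $\T$
if the threshold on $p$ is divided by $(1-2\delta)^2$.
\end{corollary}

This contains the noisy guarantee of \citet[Corollary~4]{MPG23}.\footnote{As
printed, that corollary has the sample revenue $\max_H\Trev(H,\T')$ on its
left-hand side. Its proof bounds $\Trev(\widehat H,\T_0)$, and this is the
statement we mean.}

\subsection{Approximate Recovery Using Linearly Many Triplets}
\label{sec:linear}

The factor $\log n$ comes from the number of trees. One additional step removes
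it, and the resulting dependence on $n$ is optimal. Nothing above depends on
this subsection.

\begin{proposition}\label{prop:linear}
Let $n\ge12$, $\alpha>0$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] If $p\ge2^{13}(\alpha+1)/(n^2\epsilon^2)$, then with probability at
least $1-e^{-\alpha n}$, \eqref{eq:main} holds for every maximiser $\widehat H$
of $\Trev(\cdot,\T)$.
\item[(ii)] Let $H_0$ be a uniformly random relabelling of a fixed tree. For any
$p$, every tree $\widetilde H$ computed from $\T$ satisfies
$\E\,\Trev(\widetilde H,\T_0)\le6pn^2R$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof idea (details in Appendix~\ref{app:linear})]
Up to scaling, the revenue of a tree is an average of revenues of cuts, so a
union bound over $2^n$ cuts gives (i). For (ii), a triple of objects that never
appear in the sample earns nothing in expectation. Unobserved objects are the
usual obstacle to sublinear samples; see, for instance, \citet{ACLM26}.
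\end{proof}

Thus $O(n/\epsilon^2)$ triplets suffice. Conversely, every tree has revenue at
least $-2nN\ge-4R$ on $\T_0$. Hence, by (ii), if $\epsilon$ is fixed and
$\E|\T|=o(n)$, no method achieves a $(1-\epsilon)$-approximation with
probability tending to one for all latent trees.

\section{Conclusion}

We derived the approximate recovery theorem for the triplet revenue from a count
of four-element sets and a union bound over trees. The argument handles noise
and needs fewer triplets than the original one. It leaves two questions open:
(i) What is the optimal dependence of the sample size on $\epsilon$?
(ii) Does revenue maximisation admit a polynomial-time approximation scheme, as
\citet{MPG23} ask? Like their theorem, ours concerns an exact maximiser and does
not address its computation.

\appendix

\section{Proof of Proposition~\ref{prop:count}}
\label{app:count}

All nodes here are nodes of $H_0$. For $(i,j,k)\in\T_0$ we have
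$i\vee j\subset i\vee k$, so by \eqref{eq:trev}, $R$ is the number of tuples
$(i,j,k,l)$ with
\begin{equation}\label{eq:tuples}
(i,j,k)\in\T_0\qquad\text{and}\qquad l\in(i\vee k)\setminus(i\vee j).
\end{equation}
Let $S$ be a set of three or four objects. Choose distinct $i,j\in S$ with
$i\vee j$ as small as possible. This node contains no third object of $S$, since
otherwise one of its two children would contain two. Write
$S\setminus\{i,j\}=\{k,l\}$, with $l=k$ if $|S|=3$. The nodes $i\vee k$ and
$i\vee l$ are nested, so we may name $k$ and $l$ such that
$l\in i\vee k=j\vee k$. Then $(i,j,k,l)$ and $(j,i,k,l)$ both satisfy
\eqref{eq:tuples}. The entries of either tuple determine $S$, so different sets
give different tuples, and $R\ge2\binom n3+2\binom n4$. \qed

\begin{remark}
The count can be made exact, although we do not need this. A set $S$ gives
exactly two tuples unless it induces the balanced tree $((a,b),(c,d))$, in which
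case it gives eight. Hence $R=2\binom{n+1}{4}+6B$, where $B$ is the number of
balanced quartets of $H_0$, the balance index studied by \citet{CMRV19}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:noise}}
\label{app:main}

We use one standard Chernoff-type bound, whose proof we include.

\begin{lemma}\label{lem:tail}
Let $Y$ be a sum of $N$ independent random variables $Y_t\in[-1,1]$, each
nonzero with probability at most $p$. For $0<\eta\le1$,
\[
\Prob\big(Y-\E Y\ge\eta pN\big)\le e^{-\eta^2pN/4}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\eta/2$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $\E Y_t^2\le p$, we
have $\E e^{\lambda Y_t}\le\exp(\lambda\E Y_t+\lambda^2p)$. By independence,
$\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2pN}$. Markov's inequality bounds the
probability by $e^{(\lambda^2-\lambda\eta)pN}=e^{-\eta^2pN/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
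For $n\ge12$ we have $n^3/8\le N\le n^3/6$. Take $\eta=\epsilon/8$. By the
assumption on $p$, the bound in Lemma~\ref{lem:tail} is
\[
q=e^{-\epsilon^2pN/256}\le e^{-\epsilon^2pn^3/2^{11}}\le n^{-(\alpha+2)n}.
\]

Call a tree $H$ \emph{bad} if $\Trev(H,\T_0)<(1-\epsilon)R$. Fix a bad tree $H$
and let
\[
Y=\frac{\Trev(H,\T)-\Trev(H_0,\T)}{4n}.
\]
A triple contributes nothing to the numerator unless it is sampled, and then it
contributes four terms of absolute value at most $n$. So Lemma~\ref{lem:tail}
applies to $Y$. By Proposition~\ref{prop:count},
\[
\E Y=\frac{p\,\big(\Trev(H,\T_0)-R\big)}{4n}
<-\frac{\epsilon pR}{4n}\le-\eta pN.
\]
If $H$ maximises $\Trev(\cdot,\T)$, then $Y\ge0$, and this has probability at
most $q$.

The lemma also applies to $\pm|\T|/2$, whose means are $\pm pN$. Hence, outside
an event of probability at most $2q$, we have
$\big||\T|-2pN\big|\le2\eta pN\le pN$, and so $pn^3/8\le|\T|\le pn^3/2$.

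Every tree is built from singletons by $n-1$ merges, each with at most $n^2$
choices, so there are at most $n^{2n-2}$ trees. Therefore \eqref{eq:main} fails
with probability at most $(n^{2n-2}+2)\,q\le n^{2n}q\le n^{-\alpha n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Flipping a triplet changes the sign of its term in \eqref{eq:trev}. With $\T'$
in place of $\T$, the contributions of the triples to $Y$ therefore still
satisfy the assumptions of Lemma~\ref{lem:tail}, while $\E Y$ is multiplied by
$1-2\delta$. Also $|\T'|=|\T|$. The proof above applies with
$\eta=(1-2\delta)\epsilon/8$, and the new threshold on $p$ gives the same bound
on $q$.
\end{proof}

\section{Proof of Proposition~\ref{prop:linear}}
\label{app:linear}

\begin{proof}[Proof of (i)]
For a cut $\sigma\in\{0,1\}^n$ and a set of triplets $\mathcal S$, let
\[
F(\sigma,\mathcal S)=\sum_{(i,j,k)\in\mathcal S}
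\big(|\sigma_i-\sigma_k|-|\sigma_i-\sigma_j|\big).
\]
Each tree $H$ defines a random cut as follows. Draw $m$ uniformly from $[n]$,
partition $[n]$ into the maximal nodes of size at most $m$, and label the parts
with independent fair bits. Distinct objects $i,j$ lie in different parts
exactly when $m<|H(i\vee j)|$. Hence
$\E_\sigma|\sigma_i-\sigma_j|=(|H(i\vee j)|-1)/(2n)$, and
\begin{equation}\label{eq:cuts}
\Trev(H,\mathcal S)=2n\,\E_\sigma F(\sigma,\mathcal S)
\qquad\text{for every }\mathcal S.
\end{equation}

Apply Lemma~\ref{lem:tail} with $\eta=\epsilon/16$ to $\pm|\T|/2$, and to
$\pm F(\sigma,\T)/2$ for each of the $2^n$ cuts. The total failure probability
is at most
\[
(2^{n+1}+2)\,e^{-\epsilon^2pN/2^{10}}\le e^{n}e^{-(\alpha+1)n}=e^{-\alpha n}.
\]
Outside this event, $|\T|$ is bounded as before, and
$|F(\sigma,\T)-pF(\sigma,\T_0)|\le\epsilon pN/8$ for all $\sigma$. By
\eqref{eq:cuts} and Proposition~\ref{prop:count}, every tree $H$ then satisfies
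$|\Trev(H,\T)-p\,\Trev(H,\T_0)|\le\epsilon pnN/4\le\epsilon pR/2$. Thus
\[
p\,\Trev(\widehat H,\T_0)\ge\Trev(\widehat H,\T)-\frac{\epsilon pR}{2}
\ge\Trev(H_0,\T)-\frac{\epsilon pR}{2}\ge(1-\epsilon)pR.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
The value of $R$ does not depend on the labelling. Condition on $\T$ and on any
randomness used to compute $\widetilde H$. Let $U$ be the set of objects that
appear in no observed triplet. Permuting the labels in $U$ does not change the
probability of observing $\T$, so it preserves the conditional law of $H_0$. For
distinct $i,j,k\in U$, the triplets $(i,j,k)$ and $(i,k,j)$ are therefore
equally likely to be in $\T_0$. Their terms in \eqref{eq:trev} are opposite, so
triples inside $U$ contribute zero in expectation to
$\Trev(\widetilde H,\T_0)$.

Every other triple meets a sampled triple and contributes at most $2n$. A
sampled triple meets at most $3\binom{n-1}{2}=9N/n$ triples, and the expected
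number of sampled triples is $pN$. Using $N\le n^3/6$ and $N\le2R/n$, we obtain
\[
\E\,\Trev(\widetilde H,\T_0)\le pN\cdot\frac{9N}{n}\cdot2n
=18pN^2\le6pn^2R.\qedhere
\]
\end{proof}

\end{document}
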